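\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Inverting Smooth Nonlinear Time Series Models: An Exact Criterion and the Estimation Exponent of One-Lag Polynomial Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is given for the innovations of a nonlinear time series to be functions of its present and past values. For a stationary, locally smooth model with a stable state equation and a positive, regular innovation density, this holds if and only if the top Lyapunov exponent $\gamma$ of the residual recursion is at most zero. The recursion itself may diverge with positive probability from every fixed starting value. For polynomial ARMA models with $\gamma\le0$, linearly independent regressors and sub-Gaussian innovations, least squares with a penalty on the number of binary digits recovers the parameters and the innovations. For one-lag polynomial moving averages with $\gamma<0$, a regular sub-Gaussian density and a linear coefficient other than $-1$, it attains the optimal rate exponent $1/\min(\kappa,2)$, where $\kappa$ is an explicit tail index. If $\kappa<2$, the mixed portmanteau statistic at a fixed lag has the same limit as if the innovations were observed. For the Gaussian model $z_t=\eps_t+b\eps_{t-q}^2$ with known variance $\sigma^2$, root-$n$ estimation can be improved by a power of $n$ whenever $|b|\sigma>1/2$, and on no set of positive measure below this threshold.
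\end{abstract}

\noindent\textbf{Keywords:} Invertibility; Lyapunov exponent; Nonlinear moving average; Portmanteau test; Rate of convergence.

\section{Introduction}

Much of the practice of time series analysis rests on residuals. A model is fitted, its innovations are reconstructed, and a portmanteau statistic is used to look for any dependence that remains \cite{BP,ML,PR}. The mixed test of Mahdi and Fisher \cite{MF} combines the correlations of the residuals and their squares, and it detects many departures from a linear model. After a rejection, the practitioner would like to fit a nonlinear model and apply the same test to the new residuals.

The alternatives studied in \cite{MF} show why this step is difficult. Their model M5, taken from \cite{PV}, is
\begin{equation}\label{eq:quad}
z_t=\eps_t+b\eps_{t-q}^2
\end{equation}
with $b=0.8$ and $q=2$. Even when $b$ is known, the residuals $e_t=z_t-be_{t-q}^2$ have errors $d_t=e_t-\eps_t$ that satisfy $d_{t+q}=-bd_t(2\eps_t+d_t)$. A large error is roughly squared at each step. With Gaussian noise, the recursion therefore diverges with positive probability from every fixed starting value, for every $b\neq0$. Such models have long been classed as noninvertible \cite{GA} and fitted by moments \cite{Rob}.

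The failure of one recursion does not show that the innovations are lost. This article determines when they can be recovered from the present and past by some method. Under the smoothness, stability and density assumptions of Section~\ref{sec:model}, the answer is that the top Lyapunov exponent of the recursion, taken along the true path, must be at most zero (Theorem~\ref{thm:inv}). This is the nonlinear form of the root condition for ARMA models, including its boundary case. It applies to nonlinear moving averages, bilinear models and volatility models.

We then carry out the fitting and checking steps for sub-Gaussian innovations. Fitting is treated for polynomial ARMA models with exponent at most zero. The optimal rate exponent, and the limit of the mixed statistic when that exponent exceeds $1/2$, are derived for one-lag polynomial moving averages with a negative Lyapunov exponent and a linear coefficient other than $-1$. In particular, M5 with standard normal noise turns out to be invertible, and the optimal exponent for estimating its coefficient is about $3.19$ rather than $1/2$.

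Section~\ref{sec:model} describes the models and reviews earlier work. Section~\ref{sec:main} proves the criterion, introduces the estimator, and derives its rate and the distribution of the portmanteau statistic. Section~\ref{sec:app} treats three examples, including the noninvertible range of (\ref{eq:quad}). Section~\ref{sec:disc} discusses limitations.

\section{Time Series Modeling}\label{sec:model}

Let $\{\eps_t\}$ be independent and identically distributed (iid) and nondegenerate. We consider
\begin{equation}\label{eq:model}
z_t=g(X_{t-1})+v(X_{t-1})\eps_t,\qquad X_t=F(X_{t-1},\eps_t),
\end{equation}
where $g$, $v>0$ and $F$ are measurable, and the state $X_t\in\R^r$ is a fixed measurable function of $(\eps_t,\eps_{t-1},\ldots)$. The series is then stationary and ergodic. Write $\cF_t=\sigma(\eps_s:s\le t)$ and $\cZ_t=\sigma(z_s:s\le t)$, both completed. We call the model \emph{invertible} if $\eps_t$ is $\cZ_t$-measurable, that is, if $\cZ_t=\cF_t$.

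The residual at a trial state $x$ is $e(x,z)=\{z-g(x)\}/v(x)$, and the residual recursion is
\[
x_t=H(x_{t-1},z_t),\qquad H(x,z)=F(x,e(x,z)).
\]
The true states satisfy this recursion. Throughout, $c$ and $C$ denote positive constants whose values may change. We use two assumptions.
\begin{itemize}
\item[(A1)] There is $K_t=K(X_{t-1},\eps_t)\ge1+|\eps_t|$, with $E\log K_t<\infty$, such that the following holds almost surely. Within distance $1/K_t$ of $(X_{t-1},\eps_t)$, the functions $F,g,v$ are twice continuously differentiable, and their first two derivatives and $1/v$ are bounded by $K_t$.
\item[(A2)] The innovations have a density $f>0$ on $\R$, and $\log f$ is locally Lipschitz with $|(\log f)'(x)|\le C(1+|x|)^C$ almost everywhere.
\end{itemize}
Assumption (A1) requires only logarithmic moments and allows kinks. Assumption (A2) covers the normal, skewed normal and skewed Student distributions used in \cite{MF}.

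Let $A_t$ and $\iota_t$ be the derivatives of $F$ in its first and second arguments at $(X_{t-1},\eps_t)$. The Jacobian of the residual recursion along the true path is
\begin{equation}\label{eq:D}
D_t=\partial_xH(X_{t-1},z_t)=A_t+\iota_t\psi_t^\top,\qquad \psi_t=\nabla_xe(X_{t-1},z_t).
\end{equation}
Since $\nabla_xe=-(\nabla g+e\nabla v)/v$, the chain rule allows us to replace $K_t$ by $CK_t^C$ and assume
\begin{equation}\label{eq:taylor}
\|D_t\|\le K_t,\qquad \|H(X_{t-1}+\Delta,z_t)-X_t-D_t\Delta\|\le K_t\|\Delta\|^2\quad\text{for }\|\Delta\|\le1/K_t .
\end{equation}
Under (A2), put $\pi(x,z)=f(e(x,z))/v(x)$. We may likewise assume that $\log f$ and $\log\pi(\cdot,z_t)$ are $K_t$-Lipschitz within $1/K_t$ of $\eps_t$ and $X_{t-1}$, respectively.

Set $\Pi_{t,s}=D_t\cdots D_{s+1}$, with $\Pi_{t,t}=I$. By Kingman's subadditive ergodic theorem, the limits
\[
\gamma=\lim_n n^{-1}\log\|\Pi_{n,0}\|,\qquad \gamma_0=\lim_n n^{-1}\log\|A_n\cdots A_1\|
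\]
exist almost surely and are constants in $[-\infty,\infty)$. We call the state equation \emph{stable} if $\gamma_0\le0$. In a linear ARMA model, $\gamma\le0$ and $\gamma_0\le0$ say that the moving average and autoregressive polynomials, respectively, have no roots inside the unit circle. A pure nonlinear moving average of finite order has $\gamma_0=-\infty$.

\subsection{Invertibility Review}

Granger and Andersen \cite{GA} defined invertibility by convergence of the residual recursion. Convergence from a fixed starting value implies invertibility in the sense used here. For simple bilinear models \cite{PT,Quinn} and threshold moving averages \cite{LTL}, the error of the recursion obeys a linear equation, so the sign of its Lyapunov exponent decides convergence away from the boundary case. Ling, Peng and Zhu \cite{LPZ} explain why estimation remains difficult even for bilinear models.

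For recursions that are nonlinear in the state, the usual tool is Bougerol's contraction theorem \cite{Boug}; see \cite{SM,Win,BGKW}. It requires a negative exponent for the \emph{supremum} of the derivative over all trial states, and this supremum is infinite in (\ref{eq:quad}). The closest work to ours is that of Chan and Tong \cite{CT}, who study local invertibility of nonlinear ARMA models through the linearization along the true path. Sorokin \cite{Sor} uses a Lyapunov exponent to show that the recursion can fail in volatility models. Sornette and Pisarenko \cite{SP} discuss the consequences of explosive inversion for estimation and prediction in a quadratic moving average. These results concern the behavior of the recursion. To our knowledge, it has not been shown that the local exponent decides whether the innovations can be recovered at all.

Our criterion has counterparts in smooth ergodic theory. There, negative exponents lead to atomic conditional measures \cite{LeJan,RW}, and positive exponents of noisy systems lead to conditional densities along unstable manifolds \cite{LY}. We do not use those theorems, but we borrow the unstable manifold construction and Pliss's argument on record times \cite{Pliss}. The estimator applies the minimum description length principle \cite{Ris,BC}. The index $\kappa$ is the tail index of Kesten and Goldie \cite{Kes,Gol} for the linearized recursion.

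\section{Proposed Criterion and Estimator}\label{sec:main}

\subsection{The Invertibility Criterion}

We prove three lemmas, all under (A1), and then the criterion. When $\gamma\le0$, subexponentially many starting values include one that tracks the true state for $n$ steps. So small a family of forecasts cannot outperform the best forecast based on the observed past. When $\gamma>0$, a remote innovation can be changed so that the present state moves while all later observations stay fixed.

\begin{lemma}\label{lem:growth}
With $\gamma^+=\max(\gamma,0)$, almost surely
\[
\max_{|t|\le n}\log K_t=o(n),\qquad \max_{-n\le s\le t\le n}\{\log\|\Pi_{t,s}\|-\gamma^+(t-s)\}=o(n).
\]
\end{lemma}
\begin{proof}
The first statement follows from $E\log K_t<\infty$ and the Borel--Cantelli lemma. The second maximum is nonnegative, as $s=t$ is allowed. Given $\eta>0$, Kingman's theorem provides $\ell$ with $E\log^+\|\Pi_{\ell,0}\|\le\ell(\gamma^++\eta)$. Cut $(s,t]$ at the multiples of $\ell$. The variables $\log^+\|\Pi_{(j+1)\ell,j\ell}\|$ form an ergodic sequence, so their sums over intervals within $[-n,n]$ differ from their means by $o(n)$, uniformly. The two incomplete blocks contribute at most $2\ell\max_{|t|\le n}\log K_t$. The maximum is therefore at most $2\eta n+o(n)$.
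\end{proof}

Define
\[
L_n=n\,\max_{1\le t\le n}K_t\,\max_{0\le s\le t\le n}\|\Pi_{t,s}\|,\qquad \Lambda_n=\log L_n .
\]
If $\gamma\le0$, then $\Lambda_n=o(n)$ almost surely by Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:track}
Let $\|x_0-X_0\|\le\delta\le1/(9L_n^2)$ and $x_t=H(x_{t-1},z_t)+\zeta_t$, where $\|\zeta_t\|\le K_t\delta$ whenever $\|x_{t-1}-X_{t-1}\|\le1/K_t$. Then $\|x_t-X_t\|\le3L_n\delta$ for $0\le t\le n$.
\end{lemma}
\begin{proof}
Put $\Delta_t=x_t-X_t$ and suppose that the bound holds before time $t$. Since $3L_n\delta\le1/K_s$ for $1\le s\le n$, (\ref{eq:taylor}) gives
\[
\|\Delta_t\|\le\|\Pi_{t,0}\|\delta+\sum_{s=1}^t\|\Pi_{t,s}\|K_s(\delta+\|\Delta_{s-1}\|^2)\le2L_n\delta+9L_n^3\delta^2\le3L_n\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:record}
Suppose that $\gamma_0\le0<\gamma$, and put $\alpha=0.9\gamma$ and $V_N=\|\Pi_{0,-N}\iota_{-N}\|$. There is $c>0$ such that, for infinitely many $N$, with probability at least $c$,
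\begin{equation}\label{eq:record}
V_N\ge e^{\alpha N}\quad\text{and}\quad\|\Pi_{t,-N}\iota_{-N}\|\le V_Ne^{\alpha t}\quad\text{for }-N\le t\le0 .
\end{equation}
\end{lemma}
\begin{proof}
As $\gamma>0$, the products $\Pi_{n,0}$ are almost surely nonzero, and $a_n=E\log\|\Pi_{n,0}\|$ is finite with $a_n/n\to\gamma$. We first show that $\|\Pi_{n,0}\iota_0\|/\|\Pi_{n,0}\|$ does not tend to zero in probability. Suppose that it does, and fix $\ell$. By (\ref{eq:D}),
\[
\Pi_{n,0}=\Pi_{n,\ell}A_\ell\cdots A_1+\sum_{j=1}^{\ell}\Pi_{n,j}\iota_j\psi_j^\top A_{j-1}\cdots A_1 .
\]
Stationarity and $\|\Pi_{n,j}\|\le\|\Pi_{n,\ell}\|\|\Pi_{\ell,j}\|$ give $\|\Pi_{n,j}\iota_j\|=o_P(1)\|\Pi_{n,\ell}\|$. Hence
\[
\|\Pi_{n,0}\|/\|\Pi_{n,\ell}\|\le\min\{\|\Pi_{\ell,0}\|,\ \|A_\ell\cdots A_1\|+o_P(1)\}.
\]
By dominated convergence,
\[
\ell\gamma\le\limsup_n(a_n-a_{n-\ell})\le E\log^+\|A_\ell\cdots A_1\|.
\]
The right side is $o(\ell)$ because $\gamma_0\le0$, which is a contradiction.

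Put $w_t=\log\|\Pi_{t,0}\iota_0\|-\alpha t$. It follows that, along a subsequence, $w_n\ge\gamma n/20$ with probability bounded away from zero. Call $N\ge1$ a record if $w_N\ge\max(0,w_0,\ldots,w_{N-1})$. This running maximum increases only at records, and at a record $N$ it increases by at most $\log K_N$. Thus, for every $M_0>0$,
\[
w_n\le w_0^++M_0\,\#\{\text{records up to }n\}+\sum_{t=1}^n(\log K_t-M_0)^+ .
\]
Choose $M_0$ with $E(\log K_t-M_0)^+<\gamma/40$. By the ergodic theorem, the expected number of records up to $n$ is at least $cn$ along the subsequence. Therefore $\limsup_NP(N\text{ is a record})>0$. Shifting time by $-N$ turns this event into (\ref{eq:record}).
\end{proof}

\begin{theorem}\label{thm:inv}
Let model (\ref{eq:model}) satisfy (A1).
\begin{itemize}
\item[(a)] If $\gamma\le0$, the model is invertible.
\item[(b)] If (A2) holds and $\gamma_0\le0$, the model is invertible if and only if $\gamma\le0$.
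\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\varphi:\R\to[-1,1]$ be Lipschitz, and put $\Phi(x)=E\varphi(g(x)+v(x)\eps_1)$. Then $\Phi(X_{t-1})=E\{\varphi(z_t)\mid\cF_{t-1}\}$. The variables $m_t=\varphi(z_t)-E\{\varphi(z_t)\mid\cZ_{t-1}\}$ are martingale differences for $(\cZ_t)$, bounded by $2$. By the ergodic theorem, almost surely
\begin{equation}\label{eq:erg}
\frac1n\sum_{t=1}^nm_t\Phi(X_{t-1})\longrightarrow E\big[\Phi(X_0)-E\{\Phi(X_0)\mid\cZ_0\}\big]^2 .
\end{equation}

Fix $\eta>0$. For large $n$, take a deterministic $e^{-\eta n}$-net of $[-n,n]^r$ with at most $e^{2r\eta n}$ points, and run the residual recursion from each of them. Each resulting $x_{t-1}$ is $\cZ_{t-1}$-measurable, so the Azuma--Hoeffding inequality gives
\[
P\Big\{\sum_{t=1}^nm_t\Phi(x_{t-1})>5n\sqrt{r\eta}\Big\}\le e^{-25r\eta n/8}.
\]
By a union bound and the Borel--Cantelli lemma, almost surely this event occurs for no point of the net once $n$ is large.

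Now take the point nearest to $X_0$. Since $L_n=e^{o(n)}$, Lemma~\ref{lem:track} applies for large $n$. It shows that $g(x_{t-1})$ and $v(x_{t-1})$ are within $3L_n^2e^{-\eta n}$ of their true values for all $t\le n$. The function $\Phi$ is uniformly continuous in the pair $(g,v)$, so $\max_{t\le n}|\Phi(x_{t-1})-\Phi(X_{t-1})|\to0$. The limit in (\ref{eq:erg}) is therefore at most $5\sqrt{r\eta}$ for every $\eta$, and hence it is zero.

Applying this to a countable determining class of functions $\varphi$ shows that the conditional law of $z_1$ given $\cF_0$ is $\cZ_0$-measurable. Its quantiles are $g(X_0)+v(X_0)Q$, where $Q$ runs over the quantiles of $\eps_1$. Two distinct values of $Q$ determine $g(X_0)$ and $v(X_0)$. Thus $\eps_1$ is $\cZ_1$-measurable.

\medskip
(b) Let $\gamma>0$. Let $E_N$ be the event that (\ref{eq:record}) holds, that the bounds of Section~\ref{sec:model} hold at all $t\le0$, and that
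\[
K_s\le Me^{\gamma|s|/10},\qquad\|\Pi_{t,s}\|\le Me^{\gamma(t-s)+\gamma|s|/10}\qquad(s\le t\le0).
\]
By Lemmas~\ref{lem:growth} and~\ref{lem:record}, we can fix $M$ so that $\limsup_NP(E_N)>0$.

Condition on $\cF_{-N-1}$ and $z_{-N+1},\ldots,z_0$. A value $y$ of $\eps_{-N}$ then determines the states
\[
x_{-N}(y)=F(X_{-N-1},y),\qquad x_t(y)=H(x_{t-1}(y),z_t),
\]
and all innovations up to time zero. In particular it determines $V_N$ and whether $E_N$ occurs. The conditional law $\mu$ of $\eps_{-N}$ has density proportional to
\begin{equation}\label{eq:post}
f(y)\prod_{t=-N+1}^0\pi(x_{t-1}(y),z_t).
\end{equation}

Fix $y$ for which $E_N$ occurs. For $|u|\le\rho$, put $\Delta_t=x_t(y+u/V_N)-x_t(y)$. We claim that, for a constant $\rho\le1/(2M)$ depending only on $M$ and $\gamma$,
\begin{equation}\label{eq:unst}
\|\Delta_t\|\le2|u|e^{\alpha t}\quad(-N\le t\le0),\qquad\|\Delta_0\|\ge|u|/2 .
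\end{equation}
Suppose that the first bound holds before time $t$. All perturbations used so far, including $|u|/V_N\le\rho e^{-\alpha N}$, lie within the radii $1/K_s$. Taylor's formula for $F$ at time $-N$, followed by (\ref{eq:taylor}), gives
\[
\Delta_t=\frac{u}{V_N}\Pi_{t,-N}\iota_{-N}+\sum_{s=-N}^t\Pi_{t,s}\zeta_s,\qquad\|\zeta_s\|\le4K_su^2e^{2\alpha s}\le4Mu^2e^{1.7\gamma s}.
\]
The first term has norm at most $|u|e^{\alpha t}$, with equality at $t=0$. The sum has norm at most
\[
4M^2u^2e^{\gamma t}\sum_{s\le0}e^{0.6\gamma s}=M_1u^2e^{\gamma t},
\]
where $M_1$ depends only on $M$ and $\gamma$. Taking $\rho\le1/(2M_1)$ proves (\ref{eq:unst}) by induction.

By (\ref{eq:unst}) and the Lipschitz bounds, on the interval $I_y=(y-\rho/V_N,\,y+\rho/V_N)$ the logarithm of (\ref{eq:post}) differs from its value at $y$ by at most $2\rho\sum_{t\le0}K_te^{\alpha t}\le M_2$. The constant $M_2$ also depends only on $M$ and $\gamma$.

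Suppose now that the model is invertible. Then $X_0$ is $\cZ_0$-measurable, so there are functions $\tilde X_N$ of $z_{-N+1},\ldots,z_0$ that converge to $X_0$ in probability. For $\eta>0$, let $S$ be the set of $y$ for which $E_N$ occurs and $\|x_0(y)-\tilde X_N\|<\eta$. If $y\in S$ and $y+u/V_N\in S\cap I_y$, then $|u|\le4\eta$ by (\ref{eq:unst}). Hence
\[
\mu(S\cap I_y)\le e^{2M_2}(4\eta/\rho)\,\mu(I_y).
\]
Every compact subset of $S$ has a finite cover by intervals $I_y$, $y\in S$, in which no point is covered more than twice. So $\mu(S)\le8e^{2M_2}\eta/\rho$. Taking expectations,
\[
P(E_N)\le8e^{2M_2}\eta/\rho+P(\|X_0-\tilde X_N\|\ge\eta).
\]
Letting $N\to\infty$ and then $\eta\to0$ gives $P(E_N)\to0$, a contradiction.
\end{proof}

\begin{remark}
Neither additional assumption in (b) can simply be omitted. The model $z_t=\eps_t+2\eps_{t-1}$ with $\eps_t=\pm1$ is invertible although $\gamma=\log2$. The same is true, for any noise with a finite logarithmic moment, of the solution $z_t=\eps_t$ of $z_t=2z_{t-1}+\eps_t-2\eps_{t-1}$, where $\gamma_0=\log2$.
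\end{remark}

\subsection{Fitting Algorithm}

Consider the polynomial ARMA model
\begin{equation}\label{eq:parma}
z_t=\theta^\top U(X_{t-1})+\eps_t,\qquad X_t=(z_t,\ldots,z_{t-p+1},\eps_t,\ldots,\eps_{t-q+1}),
\end{equation}
where $p\ge0$, $q\ge1$, $U$ is a known vector of monomials and $\theta$ is unknown. Models M2--M5 of \cite{MF} have this form. We assume the following.
\begin{itemize}
\item[(A3)] $E\log^+|z_t|<\infty$, the components of $U(X_t)$ are linearly independent random variables, and $Ee^{s\eps_t}\le e^{s^2\tau^2/2}$ for all real $s$.
\end{itemize}
Then (A1) holds with $K_t=C(1+\|X_{t-1}\|+|\eps_t|)^C$. We take $C$ so large that $K_t$ also bounds $\|U\|$ within distance one of $X_{t-1}$.

The proof of Theorem~\ref{thm:inv}(a) suggests searching over starting values and parameters while charging for their precision. Let $\nu=\dim\theta+p+q$ and fix $\lambda>12\nu\tau^2$.
\begin{enumerate}
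\item A \emph{candidate} is a vector $\xi=(\vartheta,x_0)\in\R^\nu$ with dyadic rational coordinates. Its length $N(\xi)$ is the least $N\ge1$ with $\xi\in2^{-N}\mathbb Z^\nu\cap[-2^N,2^N]^\nu$.
\item Run the residual recursion with parameter $\vartheta$ from $x_0$, and obtain $e_1(\xi),\ldots,e_n(\xi)$.
\item Let $\hat\xi=(\hat\theta,\hat x_0)$ minimize $\sum_{t=1}^ne_t(\xi)^2+\lambda N(\xi)$, with ties broken in a fixed order, and put $\hat\eps_t=e_t(\hat\xi)$.
\end{enumerate}
At most $9^{\nu N}$ candidates have length at most $N$, so the minimum exists.

\begin{theorem}\label{thm:fit}
If model (\ref{eq:parma}) satisfies (A3) and $\gamma\le0$, then
\begin{equation}\label{eq:oracle}
\sum_{t=1}^n(\hat\eps_t-\eps_t)^2+N(\hat\xi)+n\|\hat\theta-\theta\|^2=O_P(\Lambda_n)=o_P(n).
\end{equation}
If also $p=0$ and $\gamma<0$, then $\Lambda_n=O_P(\log n)$.
\end{theorem}
\begin{proof}
For a fixed candidate, $d_t(\xi)=e_t(\xi)-\eps_t$ is $\cF_{t-1}$-measurable. By (A3) and $\sum_\xi e^{-3\nu N(\xi)}\le1$, the variable
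\[
W=\sum_\xi\exp\Big\{-3\nu N(\xi)-\frac1{2\tau^2}\sum_td_t(\xi)\eps_t-\frac1{8\tau^2}\sum_td_t(\xi)^2\Big\}
\]
has mean at most one. Bounding each term by $W$ gives, for all candidates simultaneously,
\begin{equation}\label{eq:basic}
\sum_te_t(\xi)^2-\sum_t\eps_t^2\ge\frac12\sum_td_t(\xi)^2-12\nu\tau^2N(\xi)-4\tau^2\log W .
\end{equation}
Round $(\theta,X_0)$ to a candidate $\xi^*$ within distance $1/(9L_n^3)$ and with $N(\xi^*)\le C\Lambda_n$. Lemma~\ref{lem:track} gives $|d_t(\xi^*)|\le L_n^{-2}$, and so $\sum e_t(\xi^*)^2\le\sum\eps_t^2+3$. Comparing $\hat\xi$ with $\xi^*$ and using (\ref{eq:basic}) bounds the first two terms in (\ref{eq:oracle}).

Write $\hat d_t=\hat\eps_t-\eps_t$, and let $\hat X_t$ be the fitted states. For $t>p+q$, the only nonzero entries of $\hat X_{t-1}-X_{t-1}$ are among $\hat d_{t-1},\ldots,\hat d_{t-q}$, and
\begin{equation}\label{eq:reg}
(\hat\theta-\theta)^\top U(\hat X_{t-1})=-\hat d_t-\theta^\top\{U(\hat X_{t-1})-U(X_{t-1})\}.
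\end{equation}
Choose $R$ so that $E[U(X_0)U(X_0)^\top;\|X_0\|\le R]$ is positive definite. Let $T$ be the set of such $t\le n$ with $\|X_{t-1}\|\le R$ and $\|\hat X_{t-1}-X_{t-1}\|\le1$. As $\sum\hat d_t^2=o_P(n)$, the matrix $n^{-1}\sum_{t\in T}U(\hat X_{t-1})U(\hat X_{t-1})^\top$ converges in probability to that expectation. Squaring (\ref{eq:reg}) and summing over $T$ gives $n\|\hat\theta-\theta\|^2\le C\sum\hat d_t^2$ with probability tending to one.

Finally, let $p=0$ and $\gamma<0$. Then $D_t$ depends only on $\eps_{t-1},\ldots,\eps_{t-q}$, and $K_t$ has all moments. Choose $\ell\ge q$ with $E\log\|\Pi_{\ell,0}\|<0$, and then $s>0$ with $E\|\Pi_{\ell,0}\|^{2s}<1$. Alternate blocks of length $\ell$ are independent, so the Cauchy--Schwarz inequality gives $\sup_tE\|\Pi_{t,0}\|^s<\infty$. Markov's inequality and a union bound give $\Lambda_n=O_P(\log n)$.
\end{proof}

\subsection{Rate of Proposed Estimator}\label{sec:rate}

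In this subsection and the next, the model is
\begin{equation}\label{eq:one}
z_t=\eps_t+G(\eps_{t-q}),\qquad G(x)=\sum_{j\in J}\theta_jx^j,\qquad\deg G\ge2,\quad G'(0)\ne-1,
\end{equation}
where $J$ is a known finite set of positive integers, and (A2) and (A3) hold. The series and its residual recursion split into $q$ independent copies with lag one. Thus $\gamma=q^{-1}E\log|G'(\eps_0)|$. Define
\[
\kappa=\inf\{s>0:E|G'(\eps_0)|^s>1\}<\infty .
\]
If $\gamma<0$, then $\kappa$ is the positive root of $E|G'(\eps_0)|^s=1$, and this moment is below one on $(0,\kappa)$. If $\gamma=0$, then $\kappa=0$ by Jensen's inequality. In that case $\Lambda_n=O_P(\sqrt n)$ by Kolmogorov's maximal inequality, because $\log|G'(\eps_0)|$ has finite variance.

We write the proofs for $q=1$. In general they are applied within residue classes modulo $q$. For a parameter $\theta+h$, the residual errors satisfy
\begin{equation}\label{eq:err}
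d_{t+1}=G(\eps_t)-G(\eps_t+d_t)-\sum_{j\in J}h_j(\eps_t+d_t)^j .
\end{equation}
Consequently, with $M_t=C(1+|\eps_t|)^C$,
\begin{equation}\label{eq:lin}
|d_{t+1}+G'(\eps_t)d_t|\le M_t(\|h\|+d_t^2)\qquad\text{if }|d_t|\le1 .
\end{equation}
The first lemma is Cram\'er's change of measure.

\begin{lemma}\label{lem:tilt}
Let $W_1,W_2,\ldots$ be iid, bounded and nonnegative, with $P(W_1=0)>0$ and $EW_1^s>1$ for some $s>0$. For all large $x$, with probability at least $cx^{-s}$, the products $W_1\cdots W_j$ reach $x$ within $C\log x$ steps without first falling below one.
\end{lemma}
\begin{proof}
The convex function $u\mapsto EW_1^u$ is below one near zero. It therefore equals one at some $u<s$, where its derivative is positive. Under the law tilted by $W_1^u$, the variables $\log W_j$ have positive mean. Their partial sums stay nonnegative forever with positive probability, and they obey the strong law. So the stated event has tilted probability at least $c$. At the first passage time $T$, the original law has density $(W_1\cdots W_T)^{-u}\ge cx^{-u}$ with respect to the tilted law on this event.
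\end{proof}

\begin{lemma}\label{lem:amp}
Let $s>\kappa$. There are $c_0,h_0>0$ with the following property. If $\rho$ is small and $\rho\le\|h\|\le h_0$, then from any initial value the chain (\ref{eq:err}) reaches $|d_t|\ge c_0$ within $C\log(1/\rho)$ steps with probability at least $c\rho^s$.
\end{lemma}
\begin{proof}
Choose a compact set $\mathcal K$ on which $G'\ne0$, and $\omega\in(0,1)$, so that $W_t=\omega|G'(\eps_t)|1\{\eps_t\in\mathcal K\}$ has $EW_t^s>1$. By (\ref{eq:lin}), there are $R\ge1$ and $c_0\le1$ such that
\begin{equation}\label{eq:grow}
|d_{t+1}|\ge W_t|d_t|\qquad\text{if }R\|h\|\le|d_t|\le c_0 .
\end{equation}

Suppose that $y=d_t/\|h\|$ lies in $[-R,R]$, and put $P_h(x)=\sum_jh_jx^j/\|h\|$. This polynomial is nonconstant and vanishes at zero. Uniformly for bounded $\eps_t$,
\[
d_{t+1}/\|h\|=-P_h(\eps_t)-yG'(\eps_t)+O(\|h\|).
\]
If $P_h+yG'$ is nonconstant, its modulus exceeds $R+1$ on some interval. Otherwise $y\ne0$, and the next value of the limiting recursion is $y_1=-yG'(0)$, which differs from $y$. Then $P_h+y_1G'$ is nonconstant, because $G'$ is.

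In either case an open set of one or two innovations takes the limiting recursion outside $[-R-1,R+1]$, and a smaller open set does so for all nearby $(y,h/\|h\|)$. These pairs form a compact set, and $f>0$. Hence, for small $h_0$, the chain reaches $|d_t|\ge R\|h\|$ within two steps with probability at least $c$. Now apply (\ref{eq:grow}) and Lemma~\ref{lem:tilt} with $x=1/\rho$.
\end{proof}

\begin{lemma}\label{lem:env}
Let $0<s<\kappa$. There are $c_1\in(0,1]$, iid variables $B_t\ge0$ with $EB_t^s<1$, and stationary variables $Y_t\ge0$ with $EY_t^s<\infty$, none depending on $h$, such that
\[
|d_t|\le\|h\|Y_t+B_{t-1}\cdots B_{t-\ell}|d_{t-\ell}|\qquad\text{if }|d_j|\le c_1\text{ for }t-\ell\le j<t .
\]
\end{lemma}
\begin{proof}
Take $B_t=|G'(\eps_t)|+c_1M_t$ with $c_1$ small, and $Y_t=\sum_{j\ge1}B_{t-1}\cdots B_{t-j+1}M_{t-j}$. The $s$th moments of the summands decay geometrically, so $EY_t^s<\infty$. The bound follows by iterating (\ref{eq:lin}).
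\end{proof}

\begin{theorem}\label{thm:rate}
Let model (\ref{eq:one}) satisfy (A2), (A3) and $\gamma\le0$. Put $a_*=1/\min(\kappa,2)$, with $a_*=\infty$ if $\gamma=0$.
\begin{itemize}
\item[(a)] For every $a<a_*$, $\hat\theta-\theta=O_P(n^{-a})$.
\item[(b)] If $a>a_*$ and $\theta_n-\theta=O(n^{-a})$, the total variation distance between the laws of $(z_1,\ldots,z_n)$ under $\theta_n$ and $\theta$, with the same $f$, tends to zero.
\item[(c)] For any estimator, even one that uses $f$, the set of these $\theta$ at which its error is $O_P(n^{-a})$ for some $a>a_*(\theta)$ has Lebesgue measure zero.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $\kappa\ge2$ this is Theorem~\ref{thm:fit}. Let $\kappa<2$ and $0<a<a_*$. Choose $s>\kappa$ with $as<1$, and with $as<1/3$ if $\gamma=0$. Fix a candidate whose parameter error satisfies $n^{-a}\le\|h\|\le h_0$, and divide the sample into blocks of length $C\log n$.

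By Lemma~\ref{lem:amp}, the number of blocks containing an error $|d_t|\ge c_0$ stochastically dominates a binomial variable with mean $\mu_n$ of order $n^{1-as}/\log n$. Chernoff's bound gives
\[
P\Big(\sum_td_t^2<c_0^2\mu_n/2\Big)\le e^{-\mu_n/8}.
\]
At most $e^{\mu_n/16}$ candidates have length at most $\mu_n/(48\nu)$. So, with probability tending to one, all of them with $n^{-a}\le\|h\|\le h_0$ have $\sum d_t^2\ge c_0^2\mu_n/2$.

On the other hand $\Lambda_n=o_P(\mu_n)$. By Theorem~\ref{thm:fit}, $N(\hat\xi)+\sum\hat d_t^2=o_P(\mu_n)$ and $\hat\theta$ is consistent. Hence $P(\|\hat\theta-\theta\|<n^{-a})\to1$.

(b) Let the observer also see $X_0$, whose law does not depend on the parameter. Put $h=\theta_n-\theta$, and start (\ref{eq:err}) with zero error. Choose $s<\min(\kappa,2)$ with $as>1$. Then $E\sum_{t\le n}(\|h\|Y_t)^s\to0$. On the event $\max_{t\le n}\|h\|Y_t\le c_1$, Lemma~\ref{lem:env} gives $|d_t|\le\|h\|Y_t$ by induction. Hence $\sum d_t^2\to0$ in $P_\theta$-probability.

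Given $X_0,z_1,\ldots,z_{t-1}$, the two conditional densities of $z_t$ are translates of $f$ that differ by the shift $d_t$. The Fisher information $\mathcal I$ of $f$ is finite by (A2) and (A3), so their Hellinger affinity is at least $1-\mathcal Id_t^2/8$.

For small $\eta>0$, let $Q$ use the transitions of $P_{\theta_n}$ while $\sum_{j\le t}d_j^2\le\eta$, and those of $P_\theta$ afterwards. The square root of $dQ/dP_\theta$, divided by the product of the conditional affinities, has $P_\theta$-mean one. That product is at least $1-\mathcal I\eta/8$. So $Q$ and $P_\theta$ have at least this affinity, and are within $C\sqrt\eta$ in total variation. Moreover, $Q$ and $P_{\theta_n}$ agree on the event $\{\sum d_t^2\le\eta\}$, whose $Q$-probability is at least $1-C\sqrt\eta-o(1)$. Letting $\eta\to0$ proves (b).

(c) We use Le Cam's argument for superefficiency sets. Fix rationals $0<a_1<a_2$ and an estimator $\tilde\theta_n$. Let $\theta_n$ be $\theta$ rounded to the grid of mesh $n^{-a_1}$, and put $p_n(\theta)=P_{\theta_n}(\|\tilde\theta_n-\theta\|\le n^{-a_2})$. By Fubini's theorem on each cell, the integral of $p_n$ over a bounded set is $O(n^{-(a_2-a_1)})$. Thus $p_n(\theta)\to0$ along $n=2^j$ for almost every $\theta$, simultaneously for all such pairs.

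If also $a_1>a_*(\theta)$, part (b) shows that $P_\theta(\|\tilde\theta_n-\theta\|\le n^{-a_2})\to0$ along this sequence. This excludes the rate $O_P(n^{-a})$ for every $a>a_2$.
\end{proof}

\subsection{Distribution of the Portmanteau Statistic}

Let $\hat\rho_{ij}(k)$ be the sample correlation between $\hat\eps_t^{\,i}$ and $\hat\eps_{t+k}^{\,j}$, for $i,j=1,2$. Following \cite{MF}, let $\hat R(m)$ consist of the four Toeplitz blocks $\{\hat\rho_{ij}(l-k)\}_{0\le k,l\le m}$, with the cross-correlations at lag zero replaced by zero. The mixed statistic is
\[
C_m=-\frac nm\log\det\hat R(m).
\]

\begin{theorem}\label{thm:port}
Let model (\ref{eq:one}) satisfy (A2), (A3), $\gamma<0$ and $\kappa<2$. Fix $m$, and let $\varrho=\mathrm{corr}(\eps_t,\eps_t^2)$. Then $C_m$ differs by $o_P(1)$ from the same statistic computed from the true innovations, and
\[
C_m\xrightarrow{D}\sum_{k=1}^m\frac{m+1-k}{m}\Big\{(1+\varrho)^2Z_{k1}^2+(1-\varrho)^2Z_{k2}^2+(1-\varrho^2)(Z_{k3}^2+Z_{k4}^2)\Big\},
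\]
where the $Z_{kj}$ are independent standard normal variables.
\end{theorem}
\begin{proof}
Since $\kappa<2$, we can choose $0<s<\min(\kappa,1)$ and $a<1/\kappa$ with $as>1/2$. In Lemma~\ref{lem:env} take $\ell=\lceil C\log n\rceil$, with $C$ so large that all products $B_{t-1}\cdots B_{t-\ell}$, $1\le t\le n$, are below $1/n$ with probability tending to one.

By Theorem~\ref{thm:fit}, only $O_P(\log n)$ of the errors $|\hat d_t|$ exceed $c_1$, and $\max|\hat d_t|=O_P(\sqrt{\log n})$. So, for all but $O_P(\log^2n)$ values of $t$, Lemma~\ref{lem:env} applies and $|\hat d_t|\le1$. Using $\min(1,x)\le x^s$ and Theorem~\ref{thm:rate}(a),
\[
\sum_t|\hat d_t|\le O_P(\log^3n)+\|\hat\theta-\theta\|^s\sum_tY_t^s=O_P(n^{1-as}).
\]
Both $\max|\eps_t|$ and $\max|\hat\eps_t|$ are $O_P(\sqrt{\log n})$. Hence every sample moment entering $\hat\rho_{ij}(k)$ changes by $o_P(n^{-1/2})$ when the residuals are replaced by the innovations.

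Let $\Xi_t$ be the vector $(\eps_t,\eps_t^2)^\top$ with each coordinate standardized, and let $\Sigma$ be its covariance matrix. At lag $k\ge1$, the four values $\sqrt n\hat\rho_{ij}(k)$ equal the entries of $n^{-1/2}\sum_t\Xi_t\otimes\Xi_{t+k}$ up to $o_P(1)$. By the central limit theorem for finitely dependent sequences, these vectors converge to $N(0,\Sigma\otimes\Sigma)$, independently over $k$.

The matrix $\hat R(m)-I$ is $O_P(n^{-1/2})$ and has zero trace. Expanding the logarithm gives
\[
C_m=\sum_{k=1}^m\frac{m+1-k}{m}\sum_{i,j=1}^2n\hat\rho_{ij}(k)^2+o_P(1).
\]
The eigenvalues of $\Sigma\otimes\Sigma$ are $(1+\varrho)^2$, $(1-\varrho)^2$ and $1-\varrho^2$, the last of them twice.
\end{proof}

For normal innovations $\varrho=0$, and the limit is that of \cite{MF} with no degrees of freedom removed for estimation.

\section{Illustrative Applications}\label{sec:app}

\subsection{The Quadratic Moving Average}

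Let $\eps_t\sim N(0,\sigma^2)$ and $b\ne0$ in (\ref{eq:quad}). Then
\begin{equation}\label{eq:mom}
E|2b\eps_t|^s=(2\sqrt2\,|b|\sigma)^s\,\frac{\Gamma\{(s+1)/2\}}{\Gamma(1/2)} .
\end{equation}

\begin{theorem}\label{thm:quad}
The Gaussian model (\ref{eq:quad}) is invertible if and only if
\[
|b|\sigma\le(e^{\gamma_E}/2)^{1/2}=0.9436\ldots,
\]
where $\gamma_E$ is Euler's constant. Let $\sigma$ be known. There is an estimator that, at every $b$ with $|b|\sigma>1/2$, has error $O_P(n^{-a})$ for some $a=a(b)>1/2$. No estimator has this property on a subset of $\{|b|\sigma\le1/2\}$ of positive measure.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:inv} and $E\log|\eps_t/\sigma|=-(\gamma_E+\log2)/2$. In the invertible range, $\kappa<2$ exactly when $4b^2\sigma^2>1$. Theorem~\ref{thm:rate} then gives the last statement, and shows that $\hat\theta$ has the required rate for $1/2<|b|\sigma\le0.94$.

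The statistic $\bar z/\sigma^2$ is consistent for $b$. It can be used to find the sign of $b$ and to switch between two estimators at $|b|\sigma=0.92$. It therefore remains to construct an estimator for $b\sigma\ge0.9$, since changing the signs of $z_t$ and $\eps_t$ changes the sign of $b$. Using one residue class, we may take $q=1$.

Call $b'>0$ feasible if $z_t=e_t+b'e_{t-1}^2$, $1\le t\le n$, for some real $e_0,\ldots,e_n$ with $\max|e_t|\le\log n$. Let $\tilde b$ be the supremum of the feasible values. The true $b$ is feasible with probability tending to one.

Put $\rho=n^{-a}$, with $n$ so large that $\rho\le b$. Suppose that some $b'\ge b+\rho$ is feasible. Whenever $\eps_t<0$,
\begin{equation}\label{eq:feas}
(b+\rho)e_{t-1}^2\le b\eps_{t-1}^2+|e_t|-|\eps_t| .
\end{equation}
With $w_t=(|e_t|-|\eps_t|)^+$, this implies $2b|\eps_{t-1}|w_{t-1}\le w_t$. Consider the following pattern, for some $T\le C\log n$:
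\[
8b^2\eps_0^2<\rho,\qquad\eps_1\le-1,\qquad\eps_2,\ldots,\eps_{T+1}<0,\qquad\prod_{t=2}^T2b|\eps_t|\ge\frac{2\log n}{\rho}.
\]
Since $w_{T+1}\le\log n$, it forces $w_2\le\rho/2$. Then (\ref{eq:feas}) at $t=2$ gives $(b+\rho)e_1^2\le(b+\rho/2)\eps_1^2$, and so $|e_1|-|\eps_1|\le-\rho/(8b)$. The right side of (\ref{eq:feas}) at $t=1$ is now negative, which is impossible. Thus $\tilde b\le b+\rho$ if any translate of the pattern occurs in the sample.

By (\ref{eq:mom}) and $b\sigma\ge0.9$,
\[
E[\,|2b\eps_t|^{3/2};\,\eps_t<0]\ge\tfrac12(1.8)^{3/2}(0.86)>1 .
\]
Hence Lemma~\ref{lem:tilt} applies to $W_t=2b|\eps_t|1\{-K\le\eps_t<0\}$, for a large constant $K$ and some $s<3/2$. The pattern has probability at least $c\rho^{1/2}(\rho/\log n)^s$. The sample contains at least $cn/\log n$ independent opportunities for it. It therefore occurs with probability tending to one if $a(s+1/2)<1$, and this allows $a>1/2$.
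\end{proof}

For M5 with standard normal noise, $b\sigma=0.8$, and solving (\ref{eq:mom}) for the value one gives $\kappa\approx0.314$ and $a_*\approx3.19$. Theorem~\ref{thm:port} applies to its residuals. The series is uncorrelated, so the best linear forecast has mean squared error $2.28$. Because the model is invertible, the best forecast from the observed past has mean squared error $1$.

\subsection{Bilinear and Volatility Models}

Assume (A2) and a finite innovation variance. Model M4 of \cite{MF} has the form
\[
z_t=\mu+(\phi+\delta\eps_{t-1})z_{t-1}+\eps_t .
\]
This is (\ref{eq:model}) with $g(x)=x$, $v=1$ and $F(x,y)=\mu+(\phi+\delta y)(x+y)$. If $\gamma_0=E\log|\phi+\delta\eps_t|<0$, the stationary solution has a finite moment of some positive order, so (A1) holds. Here $D_t=-\delta z_t$. The model is therefore invertible exactly when $E\log|\delta z_t|\le0$. This is the familiar condition of \cite{PT,Quinn}, with equality included.

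For the exponential GARCH model,
\[
z_t=e^{X_{t-1}/2}\eps_t,\qquad X_t=\omega+\beta X_{t-1}+\alpha_1\eps_t+\alpha_2|\eps_t|,\qquad|\beta|<1,
\]
assumption (A1) holds with $K_t=C(1+|\eps_t|+1/|\eps_t|)e^{|X_{t-1}|}$, and $\gamma_0=\log|\beta|$. By Theorem~\ref{thm:inv}, the volatility is a function of past returns if and only if
\[
E\log\big|\beta-\tfrac12(\alpha_1\eps_t+\alpha_2|\eps_t|)\big|\le0 .
\]
Unlike the sufficient conditions of \cite{SM,Win}, this involves neither a supremum over trial states nor the stationary law of the returns.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:inv} separates two properties that both go by the name of invertibility. Convergence of the residual recursion from an arbitrary start depends on its behavior far from the true path. Under our assumptions, recoverability of the innovations depends only on its derivative along that path. In model (\ref{eq:one}), the occasional instability of the recursion also helps estimation. Rare runs of innovations magnify a very small parameter error into a visible residual error, and when $\kappa<2$ these runs are frequent enough to determine the rate.

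The results have several limitations. The criterion allows heavy tails, but the estimation theory assumes sub-Gaussian noise and a known bound on $\tau$. It therefore does not cover the skewed Student innovations simulated in \cite{MF}. Their model M1 is also excluded, because its coefficient of $\eps_t$ changes sign. The estimator is defined by a global search, and we give no efficient algorithm or finite-sample study.

Theorem~\ref{thm:rate} identifies the exponent of the rate for one-lag models, but not a limit distribution. Theorem~\ref{thm:port} does not treat $\kappa\ge2$ or $\gamma=0$. In the noninvertible range of (\ref{eq:quad}), Theorem~\ref{thm:quad} shows that the optimal exponent exceeds $1/2$, but its value remains open.

\end{document}
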